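# A SHORT PROOF OF STABILITY FOR GENERATOR-BASED SYMMETRY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generator-based symmetry discovery estimates the kernel of a linear operator by minimizing a penalized residual of an approximate operator. A recent theorem bounds the error of the learned subspace sharply, in terms of the ratio of operator error to spectral gap. We give a short, elementary proof with the same hypotheses and the same constant. The proof treats one learned generator at a time. Replacing that generator by a true one shows that it is nonzero and has small residual. The residual then stays small along a circular arc whose length is twice the generator's angle to the kernel, and the spectral gap forces this arc to be short. The argument uses no singular-value perturbation theorem, principal angles, extremal perturbation problem, or continuous deformation of the operator.

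## 1 INTRODUCTION

The infinitesimal symmetries of a function, a distribution, or a differential equation form the kernel of a linear operator. A learning method sees only an approximation of this operator, so its reliability depends on how operator error affects the learned generators. Anonymous (2026, Theorem 3.1) answers this question for a least-squares objective with a Gram-matrix penalty. For $k$ generators, operator error $\delta$, and spectral gap $\lambda>2\delta$, the squared projector error is at most $k(1-\sqrt{1-4\delta^2/\lambda^2})$ whenever the penalty weight exceeds $\delta^2/2$.

The original proof has three stages, as does the route suggested by classical perturbation theory. One first identifies the learned span with the lowest singular subspace of the approximate operator. One then proves $\sin 2\theta\le 2\delta/\lambda$ for the angles between that subspace and the kernel. Finally, because this inequality also holds near $\theta=\pi/2$, one must show that $\theta<\pi/4$.

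This note asks: *can the sharp bound be read directly from the minimality of the learned generators?*

It can. The first stage is unnecessary, and the other two follow from a single inequality. The proof rests on two simplifications:

- **One generator at a time.** A single competitor shows both that a learned generator does not collapse and that its normalized residual is at most $\delta$. We never locate or order the singular values.
- **One inequality along an arc.** We prove $\lambda\sin\varphi\le2\delta$ for every $\varphi\in[0,2\theta]$. The endpoint gives the sharp constant, and the failure of the inequality at $\pi/2$ gives $\theta<\pi/4$.

Apart from inner-product algebra and one-variable calculus, the only tool is the diagonalization of a symmetric $k\times k$ matrix.

## 2 A Comparison of Proof Strategies

We sort earlier arguments by how they handle the three stages.

**Analysis of the minimizer.** For matrices, the objective is an instance of the trace-penalty model of Wen et al. (2016), who establish its equivalence to an eigenvalue problem. Gao et al. (2023) classify the stationary points and minimizers of a weighted variant. Anonymous (2026) derives the stationarity equation and applies Weyl's inequality, then asserts without details that the global minimum selects the lowest singular subspace. We borrow the diagonalization of the Gram matrix and the first-order condition from that proof, but need no classification.

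**Angle estimate.** Sharp double-angle bounds for self-adjoint operators go back to Davis (1963) and Davis & Kahan (1970). The latter reflect one subspace in the other and apply a $\sin\Theta$ theorem. Seelmann (2014) presents this argument and another based on a Riccati equation. These results need adaptation here: applying them directly to $\mathcal A^*\mathcal A$ introduces a perturbation that can have size of order $\delta\|\mathcal A\|_{\rm op}$. Anonymous (2026) instead passes to principal vectors and finds the smallest perturbation that makes two collinear columns orthogonal.

Our angle estimate draws on three earlier ideas. The far endpoint of our arc is a Davis–Kahan reflection. The reduction to the plane of a perturbed eigenvector and its projection is, as we recall it, already in Davis (1963); a planar argument also appears in Sánchez Galán & Wieser (2026, Corollary 3.5). The formula for a quadratic form along a circle through an eigenvector is standard; see Zhu et al. (2013) for identities of this kind.

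**Choice of branch.** Anonymous (2026) restricts to $\theta<\pi/4$ without giving an argument. Seelmann (2014, Lemma 2.7) obtains this restriction by following a continuous path of perturbed operators. So does the elementary proof of Sánchez Galán & Wieser (2026) for a simple ground state. In our proof, the angle estimate itself supplies the restriction.

Table 1: How each argument handles the three stages.

| Argument | Minimizer | Angle estimate | Branch |
|---|---|---|---|
| Anonymous (2026) | Stationary points and Weyl's inequality | Principal vectors and an extremal problem | Not argued |
| Wen et al. (2016) with Davis–Kahan, as in Seelmann (2014) | Equivalence to an eigenvalue problem | Reflection and a $\sin\Theta$ theorem (self-adjoint case) | Path of operators |
| Sánchez Galán & Wieser (2026) | Not considered | Planar computation (self-adjoint case, $k=1$) | Path of operators |
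| This note | One competitor and one derivative | Inequality on an arc | Same inequality |

## 3 Stability of the Learned Subspace

### 3.1 Operators and Objective

Let $\mathcal H,\mathcal H'$ be real Hilbert spaces, and let $\mathcal A,\widehat{\mathcal A}:\mathcal H\to\mathcal H'$ be linear operators, called the true and surrogate operators. In symmetry discovery, $\mathcal H=L^2(q;\mathbb R^n)$ is a space of vector fields. Suppose that $\mathcal V_{\rm true}=\ker\mathcal A$ has finite dimension $k\ge1$, and let $P$ be the orthogonal projector onto it. For $V=(v_1,\dots,v_k)\in\mathcal H^k$, the objective is

$$\mathcal L(V)=\sum_{i=1}^k\|\widehat{\mathcal A}v_i\|^2+\tau\|G_V-I_k\|_{\rm F}^2,\qquad [G_V]_{ij}=\langle v_i,v_j\rangle. \tag{1}$$

### 3.2 The Error Bound

**Theorem 3.1** (Anonymous, 2026). *Assume:*

- *(Operator error) $\|\widehat{\mathcal A}-\mathcal A\|_{\rm op}\le\delta$.*
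- *(Spectral gap) $\|\mathcal Aw\|\ge\lambda\|w\|$ for all $w\perp\mathcal V_{\rm true}$.*

*Let $\tau>\delta^2/2$ and $\delta<\lambda/2$. Then every global minimizer of $\mathcal L$ spans a $k$-dimensional subspace $\widehat{\mathcal V}$, whose orthogonal projector $\widehat P$ satisfies*

$$\|\widehat P-P\|_{\rm HS}\le\sqrt{k\left(1-\sqrt{1-4(\delta/\lambda)^2}\right)}=\sqrt{2k}\,\frac\delta\lambda+\mathcal O\!\left(\frac{\delta^3}{\lambda^3}\right). \tag{2}$$

Appendix A.1 contains the whole proof. It uses neither adjoints nor completeness, and only the difference $\widehat{\mathcal A}-\mathcal A$ needs to be bounded. It therefore also covers minimizers for unbounded operators on a common domain, such as differential operators satisfying the two assumptions.

The original statement refers to the span of *the* global optimum, taking for granted that this span is well defined. The next proposition justifies that wording. It is proved in Appendix A.2 and is not used in the proof of (2).

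**Proposition 3.2.** *Under the hypotheses of Theorem 3.1, suppose that $\widehat{\mathcal A}$ is bounded. Then $\mathcal L$ has a global minimizer, and every global minimizer spans the spectral subspace of $\widehat{\mathcal A}^*\widehat{\mathcal A}$ for the interval $[0,\delta^2]$.*

## 4 Examples: Tightness in the Plane

Three examples show that the constant and both thresholds are optimal. They are planar versions of the rotation, scaling, and collapse phenomena studied by Anonymous (2026). In each, $\mathcal H=\mathcal H'=\mathbb R^2$ and $\mathcal A=\operatorname{diag}(0,\lambda)$.

**Rotation.** Fix $0<\theta<\pi/4$, and put $c=\cos\theta$, $s=\sin\theta$, $u=(c,s)^T$, and $y=(-s,c)^T$. For $\widehat{\mathcal A}=\lambda(s^2uu^T+c^2yy^T)$,

$$\widehat{\mathcal A}-\mathcal A=\lambda sc\begin{pmatrix}\sin2\theta&-\cos2\theta\\-\cos2\theta&-\sin2\theta\end{pmatrix}.$$

The operator error is $\delta=\lambda sc$, and the learned line is $\mathbb Ru$ by Proposition 3.2. Since $\lambda\sin2\theta=2\delta$, the bound (2) is attained.

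**Scaling.** At $\delta=\lambda/2$, the surrogate can be $(\lambda/2)I$. The objective is then rotation invariant, so the learned line can be orthogonal to the kernel.

**Collapse.** Take $\widehat{\mathcal A}=\operatorname{diag}(\delta,\lambda)$ with $\delta<\lambda/2$ and $0<\tau\le\delta^2/2$. Then $\mathcal L(v)\ge\tau+(\delta^2-2\tau)\|v\|^2+\tau\|v\|^4$, so the only minimizer is $v=0$.

## 5 Conclusion

The sharp recovery bound depends on two properties of each orthogonalized generator: its direction is stationary for the surrogate residual, and that residual is at most $\delta$. Both follow from varying the generator while holding the others fixed. Together they keep the residual below $\delta$ or equal to it along an arc twice as long as the error angle, which explains both the double angle in the bound and the threshold $\delta<\lambda/2$.

## AI USE STATEMENT

An AI system produced the argument and the text of this note. The proofs have not been checked with a proof assistant.

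# REFERENCES

Anonymous. A stability theory for generator-based continuous symmetry learning. Under review at ICLR 2027, 2026.

Chandler Davis. The rotation of eigenvectors by a perturbation. *Journal of Mathematical Analysis and Applications*, 6:159–173, 1963.

Chandler Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

Weiguo Gao, Yingzhou Li, and Hanxiang Shen. Weighted trace-penalty minimization for full configuration interaction. *arXiv:2301.07270*, 2023.

Raúl Sánchez Galán and Robert Wieser. Exact admissibility radii for the lattice topological charge of quantum spin textures. *arXiv:2609.14172*, 2026.

Albrecht Seelmann. Notes on the $\sin2\Theta$ theorem. *Integral Equations and Operator Theory*, 79:579–597, 2014. arXiv:1310.2036.

Zaiwen Wen, Chao Yang, Xin Liu, and Yin Zhang. Trace-penalty minimization for large-scale eigenspace computation. *Journal of Scientific Computing*, 66:1175–1203, 2016.

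Peizhen Zhu, Merico E. Argentati, and Andrew V. Knyazev. Bounds for the Rayleigh quotient and the spectrum of self-adjoint operators. *SIAM Journal on Matrix Analysis and Applications*, 34:244–256, 2013.

# A PROOFS

## A.1 THE ERROR BOUND

*Proof of Theorem 3.1.* Let $V$ be a global minimizer. For an orthogonal $k\times k$ matrix $Q$, the tuple $VQ$ has the same span and objective value as $V$, and its Gram matrix is $Q^TG_VQ$. We may therefore assume that $v_1,\dots,v_k$ are pairwise orthogonal.

**Step 1: Vary one generator.** Fix $i$. With the other generators held fixed, $v_i$ minimizes

$$\ell(v)=\|\widehat{\mathcal A}v\|^2+\tau(\|v\|^2-1)^2+2\tau\sum_{j\ne i}\langle v,v_j\rangle^2.$$

Since $\dim\mathcal V_{\rm true}=k$, some unit vector $a\in\mathcal V_{\rm true}$ is orthogonal to the other $k-1$ generators. It satisfies $\|\widehat{\mathcal A}a\|\le\delta$, so $\ell(v_i)\le\ell(ta)$ gives

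$$\|\widehat{\mathcal A}v_i\|^2+\tau(\|v_i\|^2-1)^2\le\delta^2t^2+\tau(t^2-1)^2\qquad(t\in\mathbb R).$$

Because $\delta^2<2\tau$, the right side is less than $\tau$ for small $t\ne0$. Hence $v_i\ne0$. Put $u=u_i=v_i/\|v_i\|$. Taking $t=\|v_i\|$ yields

$$\|\widehat{\mathcal A}u\|\le\delta. \tag{3}$$

If $y\perp u$, both penalty terms in $\ell(v_i+ty)$ are even functions of $t$. The vanishing of the derivative at $t=0$ therefore gives

$$\langle\widehat{\mathcal A}u,\widehat{\mathcal A}y\rangle=0\qquad\text{for all }y\perp u. \tag{4}$$

**Step 2: Follow an arc.** Define $\theta=\theta_i\in[0,\pi/2]$ by $\cos\theta=\|Pu\|$. We claim that

$$\cos2\theta\ge\sqrt{1-4(\delta/\lambda)^2}. \tag{5}$$

This is clear if $\theta=0$. Otherwise, write $u=\cos\theta\,e+\sin\theta\,w$ with unit vectors $e\in\mathcal V_{\rm true}$ and $w\perp\mathcal V_{\rm true}$. (If $Pu=0$, any unit $e\in\mathcal V_{\rm true}$ will do.) Consider the unit vectors

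$$z_\varphi=\cos\varphi\,e+\sin\varphi\,w=\cos(\varphi-\theta)\,u+\sin(\varphi-\theta)\,y,$$

where $y=-\sin\theta\,e+\cos\theta\,w$ is orthogonal to $u$. By (4),

$$\|\widehat{\mathcal A}z_\varphi\|^2=\|\widehat{\mathcal A}u\|^2+\big(\|\widehat{\mathcal A}y\|^2-\|\widehat{\mathcal A}u\|^2\big)\sin^2(\varphi-\theta).$$

For $0\le\varphi\le2\theta$, we have $0\le\sin^2(\varphi-\theta)\le\sin^2\theta$. Thus $\|\widehat{\mathcal A}z_\varphi\|^2$ lies between its values at $\varphi=\theta$ and $\varphi=0$. These are $\|\widehat{\mathcal A}u\|^2$ and $\|\widehat{\mathcal A}e\|^2$, and both are at most $\delta^2$, by (3) and $\mathcal Ae=0$. Since $\mathcal Az_\varphi=\sin\varphi\,\mathcal Aw$, the two assumptions give

$$\lambda\sin\varphi\le\|\mathcal Az_\varphi\|\le\|\widehat{\mathcal A}z_\varphi\|+\delta\le2\delta\qquad\text{for all }\varphi\in[0,2\theta].$$

As $2\delta<\lambda$, this interval cannot contain $\pi/2$, so $\cos2\theta>0$. Its endpoint gives $\sin2\theta\le2\delta/\lambda$, and (5) follows.

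**Step 3: Sum.** The vectors $u_1,\dots,u_k$ form an orthonormal basis of $\widehat{\mathcal V}$. Hence $\dim\widehat{\mathcal V}=k$ and $\operatorname{tr}(\widehat PP)=\sum_i\|Pu_i\|^2=\sum_i\cos^2\theta_i$. By (5),

$$\|\widehat P-P\|_{\rm HS}^2=2k-2\operatorname{tr}(\widehat PP)=\sum_{i=1}^k(1-\cos2\theta_i)\le k\left(1-\sqrt{1-4(\delta/\lambda)^2}\right).$$

The expansion in (2) follows from $1-\sqrt{1-4\rho^2}=2\rho^2+\mathcal O(\rho^4)$ with $\rho=\delta/\lambda$. □

## A.2 EXISTENCE AND UNIQUENESS OF THE OPTIMAL SPAN

*Proof of Proposition 3.2.* Let $E$ be the spectral subspace in the statement. By the spectral theorem for bounded self-adjoint operators, $E$ is invariant under $\widehat{\mathcal A}^*\widehat{\mathcal A}$, and

$$\|\widehat{\mathcal A}x\|\le\delta\|x\|\quad(x\in E),\qquad\|\widehat{\mathcal A}x\|>\delta\|x\|\quad(0\ne x\perp E). \tag{6}$$

A nonzero $x\perp\mathcal V_{\rm true}$ satisfies $\|\widehat{\mathcal A}x\|\ge(\lambda-\delta)\|x\|>\delta\|x\|$. Thus $P$ is injective on $E$, and $\dim E\le k$.

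Let $F$ be any subspace containing $E+\mathcal V_{\rm true}$, and suppose that $W$ minimizes $\mathcal L$ over $F^k$. Step 1 applies within $F$. It gives an orthonormal basis $u_1,\dots,u_k$ of $\operatorname{span}W$ for which, by (3) and (4),

$$\langle\widehat{\mathcal A}u_i,\widehat{\mathcal A}h\rangle=\mu_i\langle u_i,h\rangle\quad(h\in F),\qquad\mu_i=\|\widehat{\mathcal A}u_i\|^2\le\delta^2.$$

Take $h\in F$ to be the component of $u_i$ orthogonal to $E$. By the invariance of $E$, the identity becomes $\|\widehat{\mathcal A}h\|^2=\mu_i\|h\|^2$, so $h=0$ by (6). Every $u_i$ therefore lies in $E$, and $\operatorname{span}W=E$. The case $F=\mathcal H$ proves the claim about the span.

For existence, note that $\mathcal L$ is continuous and coercive on $F^k$ for every finite-dimensional $F$, so it attains a minimum there. Given any $V\in\mathcal H^k$, take $F=E+\mathcal V_{\rm true}+\operatorname{span}V$. A minimizer over $F^k$ lies in $E^k$, so $\mathcal L(V)\ge\min_{E^k}\mathcal L$. Hence any minimizer over $E^k$ is a global minimizer. □
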